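# Sharp Error Bounds for the Static Approximation in Transverse Field Hopfield and Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wrong the static approximation (SA) can be. Regarding SA as the classical model in which spins interact only through their imaginary time averages, we compare its exact free energy $F_{\rm SA}$ with the quantum free energy $F$, sample by sample and without replicas. For every Ising model with pair couplings $J$, arbitrary longitudinal fields and a uniform transverse field $\Gamma>0$, we prove
$$0\le F_{\rm SA}-F\le 4\min\{1,(\beta\Gamma)^5\}\,\frac{\operatorname{Tr}J^2}{\Gamma}.$$
At zero temperature, the constant $4$ can be replaced by $1/2$. For the Hopfield model at positive temperature, we determine the error exactly to first order in the load $\alpha$. Near its small-load critical point, this model turns out to be the worst case among all couplings: it asymptotically attains the constant $1/2$ at zero temperature, and the general bound up to a universal factor at every $\beta\Gamma$. Finally, at fixed positive temperature, zero longitudinal field and bounded $\|J\|$, SA gives the correct free energy per spin if and only if $\operatorname{Tr}J^2=o(N)$.

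## I. Introduction

The Hopfield model [1] is a standard model of associative memory, whose phase diagram at extensive load $\alpha=P/N$ was obtained by the replica method [2]. In a transverse field, its order parameters depend on imaginary time. Nishimori and Nonomura [3] removed this dependence by the static approximation (SA) of Bray and Moore [4]. Okajima and Kabashima [5] recently solved the replica symmetric equations without SA. They found only a small shift of the phase boundary, and argued that SA locates it correctly to leading order near $\alpha=0$.

Existing results on the accuracy of SA concern particular regimes. It gives the correct free energy per spin for finitely many patterns [6], and the mean free energy per spin of the quantum Hopfield model is within $O(\alpha^{1/3})$ of the Curie–Weiss value [7]. For the Sherrington–Kirkpatrick (SK) model, SA is provably inexact at weak disorder [8]. Corrections to it have been estimated by Landau and Gaussian expansions [9–11], without bounds on the remainder.

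Related estimates are known for product approximations. For general two-body quantum Hamiltonians on graphs of degree $D$, Brandão and Harrow [12] bound the error per bond by $O(D^{-1/3})$. For classical spins, $\operatorname{Tr}J^2=o(N)$ is the usual condition for mean-field theory [13], and an error linear in $\operatorname{Tr}J^2$ is known under strong log-concavity [14]. Uniform control of transverse field models with arbitrary couplings was recently obtained above an explicit field strength [15].

These results leave open whether the accuracy observed in [5] is a special property of the Hopfield model. We therefore ask for the largest error that SA can make over all couplings, and for the couplings that produce it. We find that the error is at most a constant times $\operatorname{Tr}J^2/\Gamma$, with no weak-coupling or convexity assumption. The bound thus covers critical points and glassy phases. Measured against it, the Hopfield model at its small-load quantum critical point is the least favorable case.

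Section II defines the static model and gives the general bounds. Section III evaluates the error near $\alpha=0$ and shows in what sense the bounds are optimal. Section IV concludes, and the longer proofs are in the appendices.

## II. Error of the Static Approximation for Arbitrary Couplings

Let $J$ be a real symmetric $N\times N$ matrix with zero diagonal, $a\in\mathbb R^N$ and $\Gamma>0$. The Hamiltonian is
$$\hat{\mathcal H}=-\sum_{i<j}J_{ij}\hat\sigma^z_i\hat\sigma^z_j-\sum_i a_i\hat\sigma^z_i-\Gamma\sum_i\hat\sigma^x_i .\tag{1}$$
We write $Z=\operatorname{Tr}e^{-\beta\hat{\mathcal H}}=e^{-\beta F}$, and $E_0$ for the ground state energy. The Hopfield model has $a=0$ and
$$J=\hat J-\alpha I,\qquad \hat J=\Xi^{\mathsf T}\Xi,\qquad \Xi_{\mu i}=\xi^\mu_i/\sqrt N,$$
with patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^N$.

### A. The static model

In the limit of infinite Trotter size, each spin becomes a periodic path $\sigma_i:[0,\beta]\to\{\pm1\}$. Its reference measure $\nu$ gives weight $\Gamma^n\,dt_1\cdots dt_n$ to each initial value and each ordered set of $n$ jump times, with $n$ even.

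Let $\bar\sigma$ be the time average of $\sigma$, and put $\tilde\sigma=\sigma-\bar\sigma$. We use the same notation for $h=J\sigma$. Let $(f,g)=\int_0^\beta f\cdot g\,dt$, with norm $\|f\|$. For matrices, $\|\cdot\|$ is the operator norm. For a symmetric matrix $B$, define
$$Z(B)=\int d\nu^{\otimes N}\exp\Big[\frac\beta2\,\bar\sigma\cdot J\bar\sigma+\beta a\cdot\bar\sigma+W_B\Big],\qquad W_B=\frac12(\tilde\sigma,B\tilde\sigma).\tag{2}$$
Then $Z=Z(J)$. The *static model* is defined by $Z_{\rm SA}=Z(0)=e^{-\beta F_{\rm SA}}$. A classical model of this kind appears in [16] for the Bethe lattice.

For the Hopfield model, a formal replica symmetric calculation of $Z_{\rm SA}$ gives the single-site weight
$$\exp\Big[\beta(m+z)\bar\sigma+\frac{\beta\hat q_0}{2}\bar\sigma^2\Big],\qquad \hat q_0=\frac{\alpha\beta\chi_0}{1-\beta\chi_0},$$
where $z$ is Gaussian with variance $\alpha(q_0-\chi_0)/(1-\beta\chi_0)^2$. This is the SA of [5, Sec. III]. No proof below uses this identification. Throughout, $F_{\rm SA}$ is the exact free energy of the static model, so the error due to replica symmetry is a separate matter.

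The static measure is invariant under independent time shifts of the $N$ paths. Since $J_{ii}=0$, this gives $\langle W_J\rangle_{\rm SA}=0$, and Jensen's inequality yields
$$F\le F_{\rm SA}.$$
Moreover, $\int d\nu\,e^{\beta g\bar\sigma}=2\cosh(\beta\sqrt{g^2+\Gamma^2})$. By the Gärtner–Ellis theorem and Varadhan's lemma, $F_{\rm SA}$ converges as $\beta\to\infty$ to
$$E_{\rm SA}=\min_{m\in[-1,1]^N}\mathcal E(m),\qquad \mathcal E(m)=-\frac12m\cdot Jm-a\cdot m-\Gamma\sum_i\sqrt{1-m_i^2}.$$
This is the lowest energy of a product state.

### B. Zero temperature

**Theorem 1.** *For every Hamiltonian (1),*
$$0\le E_{\rm SA}-E_0\le\frac{\operatorname{Tr}J^2}{2\Gamma}=\frac1\Gamma\sum_{i<j}J_{ij}^2 .$$

The right-hand side is four times the second-order perturbative correction at $a=0$, and it remains valid at any coupling strength. On a graph of degree $D$ with $|J_{ij}|\le1/D$, it gives an error of at most $1/(2\Gamma D)$ per spin, for any signs of the couplings.

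*Proof. Step 1: a random product state.* By the Perron–Frobenius theorem, the normalized ground state $\psi(s)$ is positive in the $\hat\sigma^z$ basis. Let $\mathbb E$ denote the average over $s\sim\psi^2$. For a site $i$ and a configuration $r$ of the other spins, put
$$p=\psi(+,r),\qquad q=\psi(-,r),\qquad m_i=\mathbb E[s_i\mid r]=\frac{p^2-q^2}{p^2+q^2}.$$
Then $\mathbb Em_i=\mathbb Es_i$ and $\mathbb E\sqrt{1-m_i^2}=\sum_r2pq=\langle\hat\sigma_i^x\rangle$.

The variable $d_i=s_i-m_i$ is orthogonal to every function of the other spins. Hence $\mathbb E[m_im_j]-\mathbb E[s_is_j]=\mathbb E[d_id_j]=-\mathbb E[m_id_j]$ for $i\ne j$, and
$$E_{\rm SA}-E_0\le\mathbb E\,\mathcal E(m)-E_0=\frac12\sum_{i\neq j}J_{ij}\,\mathbb E[m_id_j].\tag{3}$$

Call a configuration of the spins other than $i$ and $j$ an *$ij$-square*. On a square, let $p,q$ be the amplitudes at $s_j=+1$, and $p',q'$ those at $s_j=-1$. Set
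$$y=2(pq'-qp'),\qquad w=2(pp'+qq'),\qquad C_{ij}=\sum_{ij\text{-squares}}|y| .$$
Summing over $s_i$ and $s_j$ shows that the square contributes
$$y\,\Big[\frac{2p^2p'^2}{p^2+p'^2}+\frac{2q^2q'^2}{q^2+q'^2}\Big]\frac{pq'+qp'}{(p^2+q^2)(p'^2+q'^2)}$$
to $\mathbb E[m_id_j]$. The bracket is at most $pp'+qq'$. By the Cauchy–Schwarz inequality, both $pp'+qq'$ and $pq'+qp'$ are at most $\sqrt{(p^2+q^2)(p'^2+q'^2)}$. Therefore
$$|\mathbb E[m_id_j]|\le C_{ij}.\tag{4}$$

*Step 2: the eigenvalue equation.* Let $s^k$ be $s$ with spin $k$ flipped. Then
$$\Gamma\sum_k\frac{\psi(s^k)}{\psi(s)}=-\frac12s\cdot Js-a\cdot s-E_0.$$
Fix $i$, and subtract this equation at $s_i=+1$ from the one at $s_i=-1$:
$$\frac pq-\frac qp+\frac{g}{pq}=\frac{2}{\Gamma}\big[(Js)_i+a_i\big],\qquad g(r)=\sum_{j\ne i}\big[p(r)q(r^j)-q(r)p(r^j)\big].\tag{5}$$
For any function $f(r)$, taking the values $f$ and $f'$ at $s_j=+1$ and $s_j=-1$,
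$$\sum_r gf=\frac12\sum_{j\ne i}\ \sum_{ij\text{-squares}}y\,(f-f').$$

As in a Bochner identity, multiply (5) by $g$, sum over $r$, and discard $\sum_r g^2/(pq)\ge0$. On the right-hand side, $f-f'=4J_{ij}/\Gamma$. For $f=p/q-q/p$,
$$y(f-f')=\frac{y^2}{2}\Big(\frac1{pp'}+\frac1{qq'}\Big)\ge\frac{4y^2}{w}.$$
The sum of $w$ over all $ij$-squares equals $\langle\hat\sigma^x_j\rangle\le1$. The Cauchy–Schwarz inequality now gives
$$\sum_jC_{ij}^2\le\sum_j\sum_{ij\text{-squares}}\frac{y^2}{w}\le\frac1\Gamma\sum_j|J_{ij}|\,C_{ij}.$$
Applying it once more,
$$\sum_jC_{ij}^2\le\frac1{\Gamma^2}\sum_jJ_{ij}^2,\qquad \sum_j|J_{ij}|\,C_{ij}\le\frac1\Gamma\sum_jJ_{ij}^2.\tag{6}$$
Combining (3), (4) and (6) proves the theorem. ∎

The number $C_{ij}$ is the mean concurrence of spins $i$ and $j$ after all other spins are measured along $z$. The first inequality in (6) therefore bounds the pairwise entanglement of each spin by its own couplings alone.

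### C. Positive temperature

**Theorem 2.** *For every Hamiltonian (1) and every $\beta>0$,*
$$0\le F_{\rm SA}-F\le4\min\{1,(\beta\Gamma)^5\}\,\frac{\operatorname{Tr}J^2}{\Gamma}.$$

The proof, in Appendix A, separates the eigenvalues of $J$ that are large compared with $\Gamma$ from the rest. The large positive ones can drive phase transitions, but their nonzero frequency modes can be frozen at a small cost. The rest are treated perturbatively around the static model, whose own phase is irrelevant to the argument.

The following converse is proved in Appendix B.

**Theorem 3.** *Fix $\beta,\Gamma,L,\delta\in(0,\infty)$. There is $c>0$ such that $F_{\rm SA}-F\ge cN$ whenever $a=0$, $\|J\|\le L$ and $\operatorname{Tr}J^2\ge\delta N$.*

Thus, at fixed $\beta$ and $\Gamma$, with $a=0$ and $\|J\|$ bounded,
$$F_{\rm SA}-F=o(N)\iff\operatorname{Tr}J^2=o(N).$$
For independent uniform patterns and any $\alpha>0$, almost surely $\|J\|$ stays bounded and $\operatorname{Tr}J^2/N\to\alpha$. The error per spin is then at most $4\alpha/\Gamma$ in the limit, and it does not vanish at any positive temperature. Theorem 3 also applies to the SK model at any disorder strength.

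## III. Behavior near $\alpha=0$

Put $\varepsilon=\|\Xi\Xi^{\mathsf T}-I_P\|$. We call a sequence of pattern sets a *small-load sequence* if $\alpha\to0$ and $\varepsilon\to0$. Along such a sequence, $\operatorname{Tr}J^2=P+o(P)$. For independent uniform patterns with $P/N\to\alpha<1$, one has $\varepsilon\to2\sqrt\alpha+\alpha$ almost surely [17]. The results below therefore cover the limit $N\to\infty$ followed by $\alpha\to0$.

Let $m\ge0$ be the Curie–Weiss magnetization, and $H=\sqrt{m^2+\Gamma^2}$. That is, $m=0$ if $\tanh\beta\Gamma\le\Gamma$, and otherwise $H=\tanh\beta H$. For $k\ge1$, define
$$c_k=\frac{\tanh\beta H}{H}\,\frac{\beta^2\Gamma^2}{\beta^2H^2+\pi^2k^2}<1.\tag{7}$$
These are the nonzero frequency susceptibilities of a single spin computed in [5, Sec. III], multiplied by $\beta/M$ in the notation used there.

**Theorem 4.** *Consider the Hopfield model along a small-load sequence.*

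*(a) For fixed $\beta<\infty$ and $\Gamma>0$,*
$$\frac{F_{\rm SA}-F}{P}\longrightarrow\Delta(\beta,\Gamma)=\frac1\beta\sum_{k\ge1}\big[-\log(1-c_k)-c_k\big].$$

*(b) At zero temperature with $\Gamma=1+\varepsilon$, we have $(E_{\rm SA}-E_0)/P\to1/2$.*

The proof is in Appendix C. The formula in (a) has the form of a Gaussian fluctuation correction [10, 11]. The theorem justifies it when the number of collective modes is extensive, in the paramagnetic and retrieval regimes and on the critical line between them.

On the critical line $\Gamma=\tanh x$, where $x=\beta\Gamma$, we have $c_k=x^2/(x^2+\pi^2k^2)$. The product formula for $\sinh$ gives
$$\Gamma\Delta=c(x):=\frac{\tanh^2x}{x}\Big[\log\frac{\sinh x}{x}-\frac{x\coth x-1}{2}\Big].$$
This function is continuous and positive. It behaves as $x^5/180$ for $x\to0$ and tends to $1/2$ for $x\to\infty$. Every $x>0$ occurs on the critical line, so we obtain the following.

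**Corollary.** *Let $C^\star(x)$ be the supremum of $\Gamma(F_{\rm SA}-F)/\operatorname{Tr}J^2$ over all models (1) with $J\neq0$ and $\beta\Gamma=x$. Then*
$$c(x)\le C^\star(x)\le4\min\{1,x^5\},$$
*and the ratio of the two bounds is at most a universal constant. At zero temperature, the supremum is exactly $1/2$.*

This does not conflict with [5, Sec. III], which concerns the position of the transition rather than the value of the free energy. Away from the critical line, the error can be much smaller. At $\beta=5$, for example, $\Delta\approx0.14$ on the critical line, whereas $\Delta\approx0.006$ at $\Gamma=0.52$, the field examined numerically in [5].

## IV. Conclusion

We determined the worst-case error of the static approximation over all Ising pair couplings, exactly at zero temperature and up to a universal factor at positive temperature. In both cases, the worst case is realized asymptotically by the Hopfield model near its small-load critical point.

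We have not determined $C^\star(x)$ exactly for finite $x$, and it is natural to ask whether it equals $c(x)$. Our bounds concern free energies, and we make no claim about the displacement of phase boundaries. An extension to the antiferromagnetic transverse interactions mentioned in [5] would need a new idea, since Theorem 1 relies on the positivity of the ground state.

## Appendix A: Proof of Theorem 2

### 1. Two standard estimates

For $k\ge1$, let $\omega_k=2\pi k/\beta$. A *mode of index $k$* is one of the two functions $\sqrt{2/\beta}\cos\omega_kt$ and $\sqrt{2/\beta}\sin\omega_kt$.

The first estimate is the double commutator bound (cf. [7, 18]). It holds in the quantum Gibbs measure, even with site-dependent fields $\Gamma_j>0$. For a mode $e$ of index $k$ and $v\in\mathbb R^N$,
$$\big\langle(e,v\cdot\sigma)^2\big\rangle\le\frac4{\omega_k^2}\sum_j\Gamma_j\tanh(\beta\Gamma_j)\,v_j^2.\tag{A1}$$
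Indeed, let $A=v\cdot\hat\sigma^z$, and let $p_n$ be the Gibbs weight of the level $E_n$. The left-hand side equals
$$\sum_{n,l}|A_{nl}|^2\frac{(p_n-p_l)(E_l-E_n)}{(E_l-E_n)^2+\omega_k^2}\le\frac{\langle[A,[\hat{\mathcal H},A]]\rangle}{\omega_k^2}=\frac4{\omega_k^2}\sum_j\Gamma_jv_j^2\langle\hat\sigma_j^x\rangle.$$
To bound $t=\langle\hat\sigma_j^x\rangle$, note that the relative entropy of the Gibbs state $\rho$ with respect to $\hat\sigma^z_j\rho\hat\sigma_j^z$ is $2\beta\Gamma_jt$. Measuring $\hat\sigma_j^x$ shows that it is at least $2t\operatorname{artanh}t$. Hence $t\le\tanh\beta\Gamma_j$.

Summing (A1) over all modes gives
$$\langle\|v\cdot\tilde\sigma\|^2\rangle\le\frac{\beta^2}3\sum_j\Gamma_j\tanh(\beta\Gamma_j)\,v_j^2.\tag{A2}$$

The second estimate concerns a single path with law proportional to $e^{(f,\sigma)}d\nu$. For every real $f\in L^2[0,\beta]$, its covariance operator has norm at most $\tanh(\beta\Gamma)/\Gamma$. This consequence of the Ding–Song–Sun inequality [19] is [15, Prop. 3.1], after rescaling time. The mean path is therefore a $\Gamma^{-1}$-Lipschitz function of $f$, and it is constant in time when $f$ is. Consequently,
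$$\|\mathbb E_f\,\tilde\sigma\|\le\|\tilde f\|/\Gamma.\tag{A3}$$

### 2. Freezing a positive semidefinite part

**Lemma 1.** *For every $K\succeq0$, $\ \log Z(J)-\log Z(J-K)\le\frac{4\beta}\pi\operatorname{Tr}\sqrt{\Gamma K}$.*

*Proof.* For a continuous periodic path $y(t)$ in the range of $K$, put
$$\Phi[y]=\big\langle e^{-\frac12(\sigma-y,K(\sigma-y))}\big\rangle,$$
with the average in the quantum Gibbs measure. Then $Z\Phi[y]$ is the trace of the time-ordered exponential generated by $\hat{\mathcal H}+\frac12(\hat\sigma^z-y(t))\cdot K(\hat\sigma^z-y(t))$.

Apply Hölder's inequality for Schatten norms to its time slices, and then the arithmetic–geometric mean inequality, as in Symanzik's classical bound [20]. This gives
$$\Phi[y]\le\frac1\beta\int_0^\beta\Phi_0(y(t))\,dt,$$
where $\Phi_0$ is $\Phi$ evaluated on constant paths.

Write $y=\bar y+\tilde y$ and integrate over $\bar y$ in the range of $K$. The same Gaussian integral factors out of both sides. Thus, for every $\tilde y$ of mean zero,
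$$\big\langle e^{-\frac12(\tilde\sigma-\tilde y,K(\tilde\sigma-\tilde y))}\big\rangle\le\langle e^{-W_K}\rangle=\frac{Z(J-K)}{Z(J)}.\tag{A4}$$

Expand in eigenvectors of $K$ times modes. Let $X$ be the coordinate of $\tilde\sigma$ with eigenvalue $\kappa>0$ and index $k$. By (A1), $\kappa\langle X^2\rangle\le r:=4\Gamma\kappa/\omega_k^2$.

Choose the coordinates of $\tilde y$ to be independent centered Gaussians, with variance $\gamma$ given by $1+\kappa\gamma=\max\{1,r\}$. Only finitely many are nonzero. Averaging (A4) over $\tilde y$ turns each factor on the left into
$$(1+\kappa\gamma)^{-1/2}\exp\Big[-\frac{\kappa X^2}{2(1+\kappa\gamma)}\Big].$$
By Jensen's inequality, each coordinate contributes at most $G(r)/2$ to $\log[Z(J)/Z(J-K)]$. Here $G(r)=r$ for $r\le1$, and $G(r)=1+\log r$ otherwise.

Finally, $r=k_0^2/k^2$ with $k_0=\beta\sqrt{\Gamma\kappa}/\pi$, and each index has two modes. The eigenvalue $\kappa$ therefore contributes at most
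$$\sum_{k\ge1}G(k_0^2/k^2)\le\int_0^\infty G(k_0^2/k^2)\,dk=4k_0.\qquad∎$$

### 3. Removing a small part

**Lemma 2.** *If $B$ is symmetric with zero diagonal and $\|B\|\le\Gamma/2$, then*
$$\log Z(B)-\log Z(0)\le2(1-\log2)\,\beta\operatorname{Tr}B^2/\Gamma.$$

*Proof.* Work in the measure defining $Z(uB)$, with $0\le u\le1$. Put $R^2=\langle\|B\tilde\sigma\|^2\rangle$ and $T^2=\beta\operatorname{Tr}B^2$.

Given the other paths, $\sigma_i$ sees a constant field plus $u(B\tilde\sigma)_i$. If $A$ has zero diagonal, then $(A\tilde\sigma)_i$ does not depend on $\sigma_i$. So (A3) and the Cauchy–Schwarz inequality give
$$\langle(\tilde\sigma,A\tilde\sigma)\rangle\le\frac u\Gamma\,R\,\langle\|A\tilde\sigma\|^2\rangle^{1/2}.\tag{A5}$$

Take $A=B^2-D$, where $D$ is the diagonal part of $B^2$. Since $\|\tilde\sigma_i\|^2\le\beta$ and $D_{ii}\le\|B\|^2$, we have $(\tilde\sigma,D\tilde\sigma)\le T^2$ and $\|D\tilde\sigma\|\le\|B\|T$. Therefore
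$$R^2\le T^2+\frac u2R(R+T),\qquad\text{which gives}\qquad R\le\frac{T}{1-u/2}.$$
Now take $A=B$ in (A5):
$$\frac{d}{du}\log Z(uB)\le\frac{u}{2\Gamma}\,\frac{T^2}{(1-u/2)^2}.$$
Integration over $u$ proves the lemma. ∎

### 4. The bound uniform in temperature

Let $K=(J-\Gamma/4)_+$ and $K'=(-J-\Gamma/4)_+$. Then $J_c=J-K+K'$ is $J$ with its eigenvalues clipped to $[-\Gamma/4,\Gamma/4]$. Its off-diagonal part $B$ satisfies $\|B\|\le\Gamma/2$ and $\operatorname{Tr}B^2\le\operatorname{Tr}J^2$.

Since $J_{ii}=0$, we have $(J_c)_{ii}\le K'_{ii}$. Hence $W_{J-K}\le W_B+\frac\beta2\operatorname{Tr}K'$ pointwise, and the two lemmas give
$$F_{\rm SA}-F\le\frac4\pi\operatorname{Tr}\sqrt{\Gamma K}+\frac12\operatorname{Tr}K'+2(1-\log2)\frac{\operatorname{Tr}J^2}\Gamma.$$
For $\lambda\ge\Gamma/4$,
$$\sqrt{\Gamma(\lambda-\Gamma/4)}\le\frac{3\sqrt3}{2}\frac{\lambda^2}\Gamma,\qquad \lambda-\frac\Gamma4\le\frac{\lambda^2}\Gamma.$$
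Each eigenvalue of $J$ contributes to at most one of $K$ and $K'$. The total constant is thus at most $6\sqrt3/\pi+2(1-\log2)<4$.

### 5. The bound for $x=\beta\Gamma\le1$

The function $\log Z(uJ)$ is convex in $u$. Hence, in the quantum Gibbs measure,
$$\beta(F_{\rm SA}-F)\le\langle W_J\rangle=\frac12\sum_i\langle U_i\rangle,\qquad U_i=(\sigma_i,\tilde h_i).$$

Condition on the paths other than $\sigma_i$. Let $\mathbb E_0$ be the average over $\sigma_i$ in the constant field $\bar h_i+a_i$. Then $\mathbb E_0U_i=0$ and $\mathbb E_0e^{U_i}\ge1$. Since $U(e^U-1)\le U^2(1+e^U)/2$, the conditional mean of $U_i$ is
$$\frac{\mathbb E_0[U_i(e^{U_i}-1)]}{\mathbb E_0e^{U_i}}\le\frac12\mathbb E_0U_i^2+\frac12\frac{\mathbb E_0[U_i^2e^{U_i}]}{\mathbb E_0e^{U_i}}.$$

Let $n_i$ count the jumps of $\sigma_i$. Then $U_i^2\le\beta\|\tilde h_i\|^2\,1_{\{n_i\ge2\}}$. Also $\mathbb E_0n_i=x\langle\hat\sigma^x_i\rangle_0\le x^2$, and $1_{\{n_i\ge2\}}\le x^{2-n_i}$. Therefore
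$$\langle U_i\rangle\le\frac{\beta x^2}{2}\Big[\frac12\langle\|\tilde h_i\|^2\rangle+\langle x^{-n_i}\|\tilde h_i\|^2\rangle\Big].$$

The weight $x^{-n_i}$ changes the transverse field at site $i$ to $1/\beta$. This multiplies the partition function by at most $\exp(1)<3$. In both the original and the modified model, (A2) bounds $\langle\|\tilde h_i\|^2\rangle$ by $\frac13\beta x^2\sum_jJ_{ij}^2$, because $J_{ii}=0$. Altogether,
$$F_{\rm SA}-F\le\frac{7}{24}\,x^5\,\frac{\operatorname{Tr}J^2}{\Gamma}.\qquad∎$$

## Appendix B: Proof of Theorem 3

Here $c$ denotes positive constants depending only on $\beta,\Gamma,L,\delta$. Let $z_i=\beta^{-1}\int_0^\beta\sigma_i(t)e^{-\mathrm i\omega_1t}dt$, so that $|z_i|\le1$. Let $\mathbb E$ average over independent uniform time shifts of the paths. Shift invariance and Jensen's inequality give
$$\log(Z/Z_{\rm SA})\ge\langle\log\mathbb Ee^{W_J}\rangle_{\rm SA}.$$

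Fix the paths up to shifts, and fix a set of sites $S$. For $j\notin S$, put
$$y_j=\sum_{i\in S}J_{ij}z_i,\qquad w_j=\frac{y_j}{1+|y_j|}.$$
We use the Gibbs variational principle with the following trial law. The shifts in $S$ are uniform. Given these, the other shifts are independent, with densities $1+\theta\operatorname{Re}(z_jw_j^*)$, where $0<\theta\le1$.

The conditional mean of $\tilde\sigma_j$ then contains only the first harmonic, with coefficient $\theta|z_j|^2w_j/2$. Put $Q=\sum_{j\notin S}|z_j|^2\,\mathbb E|y_j||w_j|$. There are four terms:

- Bonds inside $S$ contribute zero.
- Bonds between $S$ and its complement contribute $\beta\theta Q$.
- The remaining bonds contribute at least $-\beta L\theta^2Q/4$.
- The relative entropy, bounded by the $\chi^2$ divergence, is at most $\theta^2Q/2$.

For small $\theta$, it follows that $\log\mathbb Ee^{W_J}\ge cQ$.

Next, $\mathbb E|y_j|^4\le2(\mathbb E|y_j|^2)^2$ and $\mathbb E|y_j|^2\le L^2$. The Cauchy–Schwarz inequality gives $\mathbb E|y_j||w_j|\ge\mathbb E|y_j|^2/(1+\sqrt2L)$. Averaging over a uniformly chosen $S$, we find
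$$\log(Z/Z_{\rm SA})\ge c\sum_{i\neq j}J_{ij}^2\,\langle|z_i|^2|z_j|^2\rangle_{\rm SA}.\tag{B1}$$

In every configuration, at most $L^2N/R^2$ sites have $|\bar h_i|>R$. Also $\sum_jJ_{ij}^2\le L^2$ for each $i$. Choose $R^2=4L^4/\delta$. Then the pairs with $|\bar h_i|,|\bar h_j|\le R$ carry at least $\delta N/2$ of $\operatorname{Tr}J^2$.

For such a pair, the fields exerted on $i$ and $j$ by the other $N-2$ paths are at most $R+L$. This last event depends only on those paths. On it, the conditional density of $(\sigma_i,\sigma_j)$ with respect to $\nu^{\otimes2}$ is bounded below by a constant, so the conditional mean of $|z_i|^2|z_j|^2$ is at least $c$. The right-hand side of (B1) is therefore at least $cN$. ∎

## Appendix C: Proof of Theorem 4

We use the elementary bounds
$$|J_{ij}|\le\alpha,\qquad\sum_jJ_{ij}^2\le(1+\varepsilon)\alpha,\qquad\operatorname{Tr}|J^2-\hat J|\le(\varepsilon+3\alpha)P=o(P).\tag{C1}$$
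In part (a), constants may depend on $\beta$ and $\Gamma$.

### 1. Interpolation

Let $\langle\cdot\rangle_{u,v}$ be the average with weight
$$\exp\Big[\frac\beta2\bar\sigma\cdot(\hat J-v\alpha I)\bar\sigma+uW_{\hat J}\Big]d\nu^{\otimes N}.$$
We follow the path $(u,v)=(0,1)\to(0,0)\to(1,0)$. It starts at the static model and ends at the quantum model multiplied by $e^{\beta P/2}$. Since $\beta|\bar\sigma|^2+\|\tilde\sigma\|^2=\beta N$,
$$\beta(F_{\rm SA}-F)=\int_0^1\langle W_{\hat J}\rangle_{u,0}\,du-\frac\alpha2\int_0^1\langle\|\tilde\sigma\|^2\rangle_{0,v}\,dv.\tag{C2}$$

For $v=0$, the exponent equals $\frac u2(\sigma,\hat J\sigma)+\frac{(1-u)\beta}2|\Xi\bar\sigma|^2$. A Hubbard–Stratonovich transformation of the last term makes $\langle\cdot\rangle_{u,0}$ a mixture of quantum Gibbs measures with real longitudinal fields. In particular, (A1) holds for it, and $0\le\langle W_{\hat J}\rangle_{u,0}\le CP$.

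### 2. The static local fields approach $\pm m$

Put $f(g)=\beta^{-1}\log2\cosh(\beta\sqrt{g^2+\Gamma^2})$. The function $f(g)-g^2/2$ attains its maximum $f^\star$ exactly at $g=\pm m$. Define
$$R(g)=\min\{1,\ f^\star-f(g)+g^2/2\}.$$

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^P$, and set $\phi=\Xi\bar\sigma+\beta^{-1/2}\zeta$ and $g=\Xi^{\mathsf T}\phi$. At $(u,v)=(0,0)$, the density of $\phi$ is
$$Y^{-1}(\beta/2\pi)^{P/2}\exp\Big[-\frac\beta2|\phi|^2+\beta\sum_if(g_i)\Big],$$
where $Y$ is the partition function. Since $|\Xi\bar\sigma|^2\ge2m\,\xi^1\cdot\bar\sigma-Nm^2$, we have $Y\ge e^{\beta Nf^\star}$. Using $|\phi|^2\ge\alpha|\phi|^2+\frac{1-\alpha}{1+\varepsilon}|g|^2$, we obtain
$$\big\langle e^{\beta\sum_iR(g_i)}\big\rangle_{0,0}\le\alpha^{-P/2}\exp\Big\{\beta N\sup_{t\in\mathbb R}\Big[f(t)+R(t)-\frac{(1-\alpha)t^2}{2(1+\varepsilon)}-f^\star\Big]\Big\}=e^{o(N)}.$$
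The supremum tends to zero because $f+R$ grows linearly and $f(t)+R(t)-t^2/2\le f^\star$.

Every measure on the interpolation path has relative entropy $O(P)=o(N)$ with respect to the one at $(0,0)$. On the segment $u=0$, this holds because the logarithm of the density ratio is $O(P)$. On the segment $v=0$, it follows from $W_{\hat J}\ge0$ and $\langle W_{\hat J}\rangle_{u,0}\le CP$. The entropy inequality now gives $\sum_i\langle R(g_i)\rangle_{u,v}=o(N)$.

Finally, $g_i-\bar h_i$ is $\alpha\bar\sigma_i$ plus a centered Gaussian of variance $\alpha/\beta$. Hence, for every bounded, even and continuous function $\varphi$,
$$\frac1N\sum_i\big\langle|\varphi(\bar h_i)-\varphi(m)|^2\big\rangle_{u,v}\to0.\tag{C3}$$

### 3. The dynamic local fields are small

Consider any quantum Gibbs measure in the mixture of Step 1, with Hamiltonian $\hat{\mathcal H}$ and partition function $Z$. Put $A=\sum_jJ_{ij}\hat\sigma_j^z$ and $\hat{\mathcal H}_\theta=e^{\theta A}\hat{\mathcal H}e^{-\theta A}$. The Hermitian part of $\hat{\mathcal H}_\theta$ is $\hat{\mathcal H}$ with the transverse field at site $j$ multiplied by $\cosh2\theta J_{ij}$.

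For any matrix $M$ and any Schatten norm, $\|e^M\|_p\le\|e^{(M+M^\dagger)/2}\|_p$ [21, Thm. IX.3.1]. Together with Hölder's inequality, this gives, for $0<\ell<\beta$,
$$\big\langle e^{\theta[h_i(t+\ell)-h_i(t)]}\big\rangle=\frac{\operatorname{Tr}\,e^{-(\beta-\ell)\hat{\mathcal H}}e^{-\ell\hat{\mathcal H}_\theta}}{Z}\le\exp\Big[\ell\Gamma\sum_j(\cosh2\theta J_{ij}-1)\Big].$$
By (C1), the right-hand side is bounded for $\theta=\pm\alpha^{-1/2}$. Thus $\langle[h_i(t)-h_i(t')]^4\rangle\le C\alpha^2$, and Jensen's inequality yields
$$\langle\|\tilde h_i\|^4\rangle_{u,0}\le C\alpha^2.\tag{C4}$$

### 4. Evaluation of (C2)

Given the other paths, $\sigma_i$ has weight
$$\exp\Big[\beta\bar h_i\bar\sigma_i+\frac\alpha2\big((1-v)\beta\bar\sigma_i^2+u\|\tilde\sigma_i\|^2\big)+u(\sigma_i,\tilde h_i)\Big]d\nu.$$
Without the last term, this law is shift invariant. A mode $e$ of index $k$ is then an eigenfunction of its covariance operator, with eigenvalue $c_{k,i}=c_k(\bar h_i)+O(\alpha)$. Here $c_k(\cdot)$ is the expression (7) as a function of $m$, which is bounded, even and continuous.

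Put $X_i=(e,\sigma_i)$, so that $(e,\tilde h_i)=(JX)_i$. The paths are bounded, so Taylor's formula in the last term gives, uniformly,
$$\mathbb E[X_i\mid\text{rest}]=uc_{k,i}(JX)_i+O(\|\tilde h_i\|^2),\qquad\mathbb E[X_i^2\mid\text{rest}]=c_{k,i}+O(\|\tilde h_i\|).$$

Let $G_e=\langle X\cdot\hat JX\rangle_{u,0}=\alpha\langle|X|^2\rangle_{u,0}+\sum_i\langle X_i(JX)_i\rangle_{u,0}$, and insert these expansions. By (C4), the remainders total $O(N\alpha^{3/2})=o(P)$. By (C3), (C4) and the Cauchy–Schwarz inequality, replacing $c_{k,i}$ by $c_k$ costs $o(P)$. Hence
$$G_e=Pc_k+uc_k\langle|JX|^2\rangle_{u,0}+o(P).$$

By (A1), $\langle XX^{\mathsf T}\rangle_{u,0}\preceq4\Gamma\omega_k^{-2}I$. The last bound in (C1) then gives $\langle|JX|^2\rangle_{u,0}=G_e+o(P)$. Since $c_k<1$, we conclude that
$$G_e/P\to c_k/(1-uc_k).$$

Now $\langle W_{\hat J}\rangle_{u,0}=\frac12\sum_eG_e$ and $0\le G_e/P\le4\Gamma/\omega_k^2$. By dominated convergence, the first term of (C2), divided by $P$, tends to $-\sum_k\log(1-c_k)$.

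At $u=0$, the conditional mean of $\|\tilde\sigma_i\|^2$ is $2\sum_kc_k(\bar h_i)+O(\alpha)$. By (C3), the second term of (C2), divided by $P$, tends to $-\sum_kc_k$. This proves (a).

### 5. Zero temperature

Let $\Gamma=1+\varepsilon$. Since $J\preceq\Gamma I$ and $\sqrt{1-m_i^2}\le1-m_i^2/2$, we have $E_{\rm SA}=-N\Gamma$.

Fix $0<\kappa<1$, and take the positive trial state with $\psi(s)^2\propto e^{\kappa s\cdot Js/2}$. Write $\mathbb E$ for the average over $\psi^2$, and $h=Js$. Eventually $\delta:=1-\kappa\Gamma$ is bounded away from zero.

We bound the covariance by the method of [22]. Add any field $b$ to this classical measure. It is then a mixture of product measures with means $\tanh(\sqrt\kappa\,(\Xi^{\mathsf T}\phi)_i+b_i)$, and the density of $\phi$ is $\delta$-strongly log-concave. The Brascamp–Lieb inequality gives, for every $b$,
$$\operatorname{Cov}(s)\preceq(1+\kappa\Gamma/\delta)I=\delta^{-1}I.$$
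Since $\mathbb Es=0$, it follows that $\mathbb Ee^{v\cdot s}\le e^{|v|^2/(2\delta)}$. Hence $\mathbb Eh_i^4=O(\alpha^2)$ by (C1).

Let $Q=\mathbb E\,s\cdot\hat Js$. The covariance bound and (C1) give $\mathbb E|h|^2=Q+o(P)$. Conditioning on all spins but one,
$$Q-P=\sum_i\mathbb E[h_i\tanh\kappa h_i]=\kappa Q+o(P),$$
so $Q=P/(1-\kappa)+o(P)$.

In the trial state, $\langle\hat\sigma^x_i\rangle=\mathbb E\operatorname{sech}\kappa h_i\ge1-\kappa^2\,\mathbb Eh_i^2/2$. Therefore
$$E_0\le-N\Gamma-\frac{Q-P}2+\frac{\Gamma\kappa^2}{2}Q+o(P)=E_{\rm SA}-\frac{\kappa P}2+o(P).$$
Letting $\kappa\uparrow1$ gives $\liminf(E_{\rm SA}-E_0)/P\ge1/2$. Theorem 1 supplies the matching upper bound, which proves (b). ∎
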